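# ONE AGAINST ALL: A SHORT PROOF OF THE FICTITIOUS PLAY PROPERTY

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *compound game*, player 0 plays $n$ finite two-person sub-games against $n$ different opponents, using one strategy for all of them. Sela showed that such a game has the *fictitious play property* if all the sub-games are zero-sum, if all have identical payoff functions, or if all are $2\times K$ weighted potential games and the compound game is generic. We give a short proof that invokes no earlier convergence theorem. Its main step replaces Robinson's induction by one application of the pigeonhole principle. The proof allows arbitrary tie-breaking, and in the weighted potential case it needs neither genericity nor the restriction to $2\times K$ games.

## 1. Introduction

Brown's (1951) *fictitious play* (*FP*) asks every player to respond optimally, stage after stage, to the frequencies with which the others have used their strategies. A game has the *FP property* if these frequencies always approach the set of equilibria. Robinson (1951) established the property for two-person zero-sum games, and Monderer and Shapley (1996) for games with identical interests. Shapley (1964) showed that it can fail.

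Sela (1996) carried the two positive results over to compound games. He merged the opponents of player 0 into one player and applied the theorems of Robinson and of Monderer and Shapley to the resulting *reduced game*. For weighted potential sub-games he added an analysis of best-response intervals, which requires a generic game in which player 0 has two strategies. Ewerhart and Valkanova (2020) later treated zero-sum networks and acyclic networks of weighted potential games, in continuous and in discrete time. Thus the theorem proved below is known, and our contribution is the proof.

The hard case is the zero-sum one, and we know of two earlier approaches to it. Robinson uses induction over submatrices, for vector systems general enough to be restarted inside a submatrix. The other approach proves convergence in continuous time (Harris (1998)) and transfers it to discrete time by the theory of perturbed differential inclusions (Hofbauer and Sorin (2006); see also Hough (2026)).

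We use neither. We look back from the present stage over windows of lengths $1,L,L^2,\dots$. Since there are finitely many strategy profiles, two consecutive windows contain the same ones. Everything played in the longer window was therefore played much more recently, and is still nearly optimal. One inequality then finishes the proof. We have not found this argument in the literature.

The other ingredients are borrowed. Robinson already used the near-optimality of recently played strategies, together with the cancellation of payoffs in a zero-sum game. Encoding a zero-sum game by a skew-symmetric form is classical (Gale, Kuhn and Tucker (1950); for *FP*, see Abernethy, Lai and Wibisono (2021)). Pigeonholing over scales is a common device in analysis. In the potential case we follow the argument of Monderer and Shapley, which is brief here because the potential is quadratic.

## 2. An Illustration

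Consider a linear version of Sela's Bertrand example. A corporation sets one price $p$ for $n$ markets, and its rival in market $i$ sets a price $q_i$. Prices come from finite sets. The two firms' profits in market $i$ are

$$p\,(A_i-p+\alpha_i q_i)\qquad\text{and}\qquad q_i\,(C_i-q_i+\beta_i p),\qquad \alpha_i,\beta_i>0 .$$

Put $P_i=p(A_i-p)/\alpha_i+q_i(C_i-q_i)/\beta_i+pq_i$. When the corporation changes its price, its total gain equals the change in $\sum_i\alpha_iP_i$. When rival $i$ changes its price, its gain is $\beta_i/\alpha_i$ times the change in the same sum. So one function describes all the incentives, once every market is measured in the corporation's units. Section 5 applies this rescaling in general.

## 3. The Fictitious Play Process

The players are $0,1,\dots,n$. Player $i$ has a finite strategy set $S^i$ and a payoff function $u^i$, extended multilinearly. Let $S=\prod_i S^i$, and let $\Delta=\prod_i\Delta(S^i)$ be the set of mixed profiles, viewed in the vector space $E=\prod_i\mathbb R^{S^i}$. We regard $S$ as the set of vertices of $\Delta$.

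For a path $s_1,s_2,\dots$ in $S$, put

$$X_0=0,\qquad X_t=s_1+\dots+s_t,\qquad x_t=X_t/t\in\Delta .$$

In the classical *FP* process, $s_1$ is arbitrary and $s^i_{t+1}$ is a best response to $x_t^{-i}$ for every $i$ and every $t\ge1$. Ties may be broken in any way.

We also allow each player to start with a prior of his own, which he counts as a fixed number of observations. This moves his belief by $O(1/t)$. In all cases, therefore, there is a constant $c$ such that

$$u^i(s^i_{t+1},x_t^{-i})\ \ge\ u^i(y^i,x_t^{-i})-c/t\qquad\text{for all } i,\ t\ge1,\ y\in\Delta. \tag{1}$$

This is the only property of the process that the proof uses.

The process *approaches equilibrium* if the distance from $x_t$ to the set of Nash equilibria tends to zero. Since beliefs and frequencies differ by $O(1/t)$, it is equivalent to require this of the beliefs. The game has the *FP property* if all its *FP* processes approach equilibrium.

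## 4. The Model

For $i=1,\dots,n$, the sub-game $G_i$ pays $a_i(s^0,s^i)$ to player 0 and $b_i(s^0,s^i)$ to player $i$. Functions on $S^0\times S^i$ are extended bilinearly. The *compound game* $G$ has the payoffs

$$u^0(x)=\sum_{i=1}^n a_i(x^0,x^i),\qquad u^i(x)=b_i(x^0,x^i)\quad(i\ge1).$$

The sub-game $G_i$ is *zero-sum* if $b_i=-a_i$. It is a *weighted potential game* if there are a function $P_i$ on $S^0\times S^i$ and weights $\alpha_i,\beta_i>0$ such that

$$a_i(y^0,x^i)-a_i(x^0,x^i)=\alpha_i\,[P_i(y^0,x^i)-P_i(x^0,x^i)],$$

$$b_i(x^0,y^i)-b_i(x^0,x^i)=\beta_i\,[P_i(x^0,y^i)-P_i(x^0,x^i)]$$

for all pure, and hence all mixed, profiles $x,y$. A game with *identical payoff functions*, $a_i=b_i$, is the special case $P_i=a_i$, $\alpha_i=\beta_i=1$.

## 5. Identities

**Lemma 1:** Suppose that all the sub-games are zero-sum, or that all are weighted potential games. Then there are a bilinear form $B$ on $E$ and numbers $\lambda_i>0$ such that

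$$B(y,x)-B(x,x)=\sum_{i=0}^n\lambda_i\,[u^i(y^i,x^{-i})-u^i(x)]\qquad\text{for all }x,y\in\Delta. \tag{2}$$

The form is skew-symmetric in the first case and symmetric in the second.

**Proof:** In the first case take all $\lambda_i=1$ and

$$B(y,x)=\sum_{i=1}^n\,[a_i(y^0,x^i)-a_i(x^0,y^i)].$$

In the second case take $\lambda_0=1$, $\lambda_i=\alpha_i/\beta_i$ for $i\ge1$, and

$$B(y,x)=\sum_{i=1}^n\alpha_i\,[P_i(y^0,x^i)+P_i(x^0,y^i)].$$

In both cases, after $B(x,x)$ is subtracted, the first terms in the brackets add up to the gain of player 0. The second term of the $i$-th summand gives $\lambda_i$ times the gain of player $i$. ■

Fix an *FP* process in such a game, and define

$$g(x)=\max_{s\in S}B(s,x)-B(x,x),\qquad H_t=\max_{s\in S}B(s,X_t).$$

By (2), $g(x)$ is a positively weighted sum of the players' largest gains from deviating at $x$. Hence $g\ge0$ on $\Delta$, with equality exactly at the equilibria. As a maximum of finitely many polynomials, $g$ is Lipschitz on $\Delta$.

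Multiply $B$ and the $\lambda_i$ by a small positive constant, so that $|B|\le1$ on $\Delta\times\Delta$ and $c\sum_i\lambda_i\le1$. Then each $B(s,X_t)$, and hence $H_t$, changes by at most 1 per stage. Moreover, (1) and (2) give

$$B(s_{t+1},X_t)\ \ge\ H_t-1\qquad\text{for all }t\ge0, \tag{3}$$

the case $t=0$ being trivial.

## 6. Zero-Sum and Weighted Potential Games

**Proposition 2:** If $B$ is skew-symmetric, then $g(x_t)\to0$.

**Proof:** Let $k=|S|$, fix an integer $L\ge2$, and let $t\ge L^k$. For $j=0,\dots,k$, let

$$W_j=\{s_r:\ t-L^j<r\le t\}$$

be the set of profiles played in the last $L^j$ stages. These are $k+1$ nested nonempty subsets of $S$, so $W_j=W_{j+1}$ for some $j<k$. Put $\ell=L^j$ and $m=L^{j+1}$.

Every profile $s$ played in the last $m$ stages was thus also played in the last $\ell$ stages. That is, $s=s_{r+1}$ for some $r$ with $t-\ell\le r<t$. By (3),

$$B(s,X_t)\ \ge\ B(s,X_r)-\ell\ \ge\ H_r-1-\ell\ \ge\ H_t-3\ell .$$

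Add these inequalities over the last $m$ stages, whose profiles sum to $Y=X_t-X_{t-m}$. Since $B(Y,Y)=0$,

$$m\,(H_t-3\ell)\ \le\ B(Y,X_t)\ =\ B(Y,X_{t-m})\ \le\ m\,H_{t-m}.$$

So for every $t\ge L^k$ there is an $m$ with $1\le m\le t$ and $H_t\le H_{t-m}+3m/L$.

Step back in this way until a stage $r<L^k$ is reached. The steps have total length at most $t$, and $H_r\le r<L^k$. Therefore

$$g(x_t)=\frac{H_t}{t}\ \le\ \frac3L+\frac{L^k}{t}. \tag{4}$$

Let $t\to\infty$, and then $L\to\infty$. ■

**Proposition 3:** If $B$ is symmetric, then $g(x_t)\to0$.

**Proof:** Write $g_t=g(x_t)$ and $d=s_{t+1}-x_t$, so that $x_{t+1}=x_t+d/(t+1)$. We have $B(d,d)\ge-4$, and $B(d,x_t)\ge g_t-1/t$ by (3). Hence

$$B(x_{t+1},x_{t+1})-B(x_t,x_t)=\frac{2B(d,x_t)}{t+1}+\frac{B(d,d)}{(t+1)^2}\ \ge\ \frac{2g_t}{t+1}-\frac6{t^2}.$$

Since $B(x_t,x_t)$ is bounded, summing gives $\sum_t g_t/(t+1)<\infty$.

Since $g$ is Lipschitz, $|g_{t+1}-g_t|\le C/(t+1)$ for some constant $C$. Thus

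$$|g_{t+1}^2-g_t^2|\ \le\ \frac{2Cg_t}{t+1}+\frac{C^2}{(t+1)^2}.$$

The right side is summable, so $g_t^2$ converges, and so does $g_t\ge0$. The limit is zero because $\sum_t g_t/(t+1)<\infty$. ■

**Theorem 4:** Let $G$ be a finite compound game. If all its sub-games are zero-sum, or all are weighted potential games, or all have identical payoff functions, then $G$ has the *FP* property, under arbitrary tie-breaking.

**Proof:** The third case is contained in the second. By Lemma 1 and Propositions 2 and 3, $g(x_t)\to0$. So every limit point of $(x_t)$ is an equilibrium. Since $\Delta$ is compact, the process approaches equilibrium. ■

Theorem 4 contains the *FP* conclusions of Sela's Propositions 7, 8 and 11. As in those propositions, zero-sum sub-games are not mixed with potential ones. The next example shows that this condition cannot be dropped, even under Sela's rule that each player breaks ties by a fixed order.

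**Example 5**

Let $n=2$. Player 0 chooses a row, $T$ or $D$, and each opponent chooses a column of the matrix $b$:

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $T$ | 2 | 1 | 0 | −2 |
| $D$ | −2 | 0 | 1 | 2 |

Let $a_1=b_1=b_2=b$ and $a_2=-b$. Then $G_1$ has identical payoff functions and $G_2$ is zero-sum. In ties, player 0 prefers $T$, player 1 ranks the columns $2,3,1,4$, and player 2 ranks them $1,4,2,3$. The classical *FP* process that starts at $(D,2,2)$ does not approach equilibrium. See the Appendix.

## 7. Concluding Remarks

Sela also considers *joint* fictitious play, in which a player responds to the empirical joint distribution of his opponents' strategies. Expected payoffs in a compound game depend only on the marginals of that distribution. So (1) holds, and Theorem 4 covers this process too. The reduced game and Sela's auxiliary notion of a weak weighted potential play no part in our proof.

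Taking $L$ of order $t^{1/(k+1)}$ in (4) gives $g(x_t)=O(t^{-1/(k+1)})$ in the zero-sum case. For two players this is weaker than the rate that Shapiro (1958) obtained from Robinson's proof. No positive exponent works for all zero-sum games. This was shown by Daskalakis and Pan (2014) for arbitrary tie-breaking, and by Abernethy, Lazarsfeld and Wibisono (2026) with no ties after the first stage.

## 8. Appendix

**Verification of Example 5:** Let $(p,q)$ count the past plays of $T$ and $D$. The best column is 1 if $p>2q$, 2 if $q<p<2q$, 3 if $p<q<2p$, and 4 if $q>2p$. At $p=q$ both opponents choose column 2. They therefore disagree only at $p=2q$, where they choose $(2,1)$, and at $q=2p$, where they choose $(3,4)$.

Let $\delta$ be player 0's cumulative payoff advantage of $T$ over $D$. He plays $T$ exactly when $\delta\ge0$. A stage that begins with $p=2q$ lowers $\delta$ by 3, and a stage that begins with $q=2p$ raises it by 3. Other stages leave it unchanged.

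After the first stage, $(p,q)=(0,1)$ and $\delta=0$. From then on two kinds of runs alternate.

1. With $q$ odd and $\delta=0$, player 0 plays $T$ until the counts are $(2q+1,q)$ and $\delta=-3$. The case $q=2p$ cannot occur on the way, since $q$ is odd.
2. With $p$ odd and $\delta=-3$, he plays $D$ until the counts are $(p,2p+1)$ and $\delta=0$. The case $p=2q$ cannot occur on the way, since $p$ is odd.

The runs end at $(3,1),(3,7),(15,7),(15,31),\dots$.

A run of $T$ that ends at $(2q+1,q)$, at stage $3q+1$, passes through $p=(q+1)/2,\dots,q-1$. At these $(q-1)/2$ stages player 1 chooses column 3. So along the ends of these runs, every limit point of $x_t$ has $x^0=(2/3,1/3)$, and player 1 gives column 3 probability at least $1/6$. Against this $x^0$, column 3 pays $1/3$ and column 2 pays $2/3$. Such a limit point is not an equilibrium. ■
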